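\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Statement}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{defin}{Definition}
\newtheorem{exam}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hD}{\widehat{\varDelta}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\card}{card}
\allowdisplaybreaks

\title{Extreme residuals in two-way layouts and paired comparisons.\\
A stable limit law for log-concave errors of Gumbel type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit law of the maximal absolute residual of the minimax fit in
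large two-way layouts with comparable numbers of rows and columns, in paired
comparisons, and in unbalanced designs built from a fixed number of such
blocks. For every symmetric log-concave error density in the Gumbel domain of
attraction, and any number of replications, the limit is the same totally
skewed stable law of index one. Under these assumptions we also find the exact
first-order uniform error of all minimax estimators, and the limit law of the
max-plus eigenvalue of a matrix with i.i.d.\ entries. For normal errors and
boundedly many replications the normalizing constants are explicit.
\end{abstract}

\section{Introduction}

We study the linear regression model
\begin{equation}\label{model}
y_{ijk}=\theta_i-\theta_j+\epsilon_{ijk},\qquad 1\le i<j\le q,\quad
k=\overline{1,n_{ij}},
\end{equation}
with unknown $\theta\in\RR^q$. The errors are independent identically
distributed (i.i.d.) random variables with distribution function (d.f.) $F$,
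and the integers $n_{ij}=n_{ji}\ge0$ describe the design. If all $n_{ij}$ are
equal, \eqref{model} is the model of paired comparisons. If the indices are
divided into rows and columns and only row--column pairs are observed, then a
change of sign of the column parameters gives the additive two-way layout.

\begin{defin}
A minimax estimator (MME) is any $\widehat\theta$ at which the minimum
\[
\hD=\min_{\tau\in\RR^q}\ \max_{i,j,k}|y_{ijk}-\tau_i+\tau_j|
\]
is attained. The number $\hD$ is the maximal absolute residual.
\end{defin}

Ivanov, Matsak and Polotskiy \cite{IMP} considered a fixed design whose points
are each repeated $n\to\infty$ times. They showed that the normalized $\hD$
converges to the value of a random linear programming problem, evaluated this
limit for saturated designs, and proved that the MME is consistent if the
scaling constants $b_n$ of the maxima of the errors tend to infinity. Knight
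\cite{Kn} found the limit law of the MME for more general designs, again with
fixed $q$. For growing $q$, Yi and Neykov \cite{YN} obtained error bounds for
random designs and bounded errors. In a large two-way table the number of
parameters grows and each cell may hold only one observation. These results do
not give the law of $\hD$ there, even for normal errors.

For $i<j$ put $Z_{ij}=\max_k\epsilon_{ijk}$ and
$Z_{ji}=\max_k(-\epsilon_{ijk})$, where an empty maximum is $-\infty$, and put
$Z_{ii}=-\infty$. For a matrix $\zeta$ with entries in $[-\infty,\infty)$, let
\[
\mu(\zeta)=\max\frac{\zeta_{i_1i_2}+\zeta_{i_2i_3}+\dots+\zeta_{i_ki_1}}{k},
\]
the maximum being over all $k\ge1$ and distinct $i_1,\dots,i_k$. This is the
maximal cycle mean, or max-plus eigenvalue, of $\zeta$. The next statement is
a classical case of linear programming duality; see \cite{DS,But}.

\begin{pro}\label{st1}
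We have $\mu(\zeta)\le t$ if and only if some $h\in\RR^q$ satisfies
\begin{equation}\label{pot}
\zeta_{ij}\le t+h_i-h_j,\qquad i,j=\overline{1,q}.
\end{equation}
In particular, $\hD=\mu(Z)$, and $\widehat\theta$ is an MME if and only if
$h=\widehat\theta-\theta$ satisfies \eqref{pot} with $\zeta=Z$, $t=\hD$.
\end{pro}

The closest earlier work concerns the minimal cycle mean in the complete graph
with exponential weights. Mathieu and Wilson \cite{MW} showed that with
positive probability the optimal cycle is short. Ding, Sun and Wilson
\cite{DSW} proved that otherwise its mean is
$(eq)^{-1}(1+\pi^2/(2\ln^2q)+O_P(\ln^{-3}q))$. Their moment method gives
tightness and nondegeneracy of the last term, but not its law. Exponential
weights correspond to bounded errors of Weibull type, such as uniform ones.

Here we treat errors of Gumbel type, which include the normal, Laplace and
logistic laws. We first replace the weights $\zeta_{ij}$, exactly in
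distribution, by $q$ exponential thresholds. This is a continuous analogue of
the threshold constructions of Sellke \cite{Se} and of Kempe, Kleinberg and
Tardos \cite{KKT}. We then compare the resulting system with a linear integral
equation on an interval. That equation is a form of the cutoff heuristic of
Brunet and Derrida \cite{BD1}. For fronts driven by Gumbel weights that are
renewed at every step, a stable law of index one was found in \cite{BD2,CQR}.

\section{The main theorems}

Write $\bar F=1-F$ and $x_F=\sup\{x:F(x)<1\}\le\infty$. Recall \cite{LLR} that
$F$ belongs to the domain of maximum attraction $D(\varLambda)$ of the Gumbel
law if and only if, for some positive function $a(\cdot)$,
\begin{equation}\label{gned}
\bar F(t+xa(t))/\bar F(t)\to e^{-x},\qquad t\uparrow x_F,\quad x\in\RR .
\end{equation}
If $F$ has density $f$, we use the constants $a_k=F^{-1}(1-1/k)$ and
$b_k=kf(a_k)$, as in \cite{IMP}. Unless stated otherwise, limits are taken as
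$q\to\infty$. Our assumptions are as follows.
\begin{description}
\item[(A1)] The errors have a symmetric log-concave density $f$.
\item[(A2)] $F\in D(\varLambda)$.
\item[(A3)] The design is connected. For fixed $r\ge1$ and $c>0$, the indices
are divided into classes $V_1,\dots,V_r$ of sizes $q_a\ge cq$, and
$n_{ij}=\bar n_{ab}$ for $i\in V_a$, $j\in V_b$. Each $\bar n_{ab}$ is zero or
lies in $[cn,n]$, where $n=n(q)\ge1$ is an arbitrary sequence.
\end{description}

Complete the matrix $(n_{ij})$ by putting $n_{ii}=\bar n_{aa}$, $i\in V_a$.
Let $D$ be its largest eigenvalue and $v$ the positive eigenvector with
$\sum v_i^2=1$. Put
\[
m=\exp\Bigl(-\sum_{i=1}^q v_i^2\ln v_i^2\Bigr).
\]
Under (A3), $v$ is constant on classes, $v_i^2\asymp1/q$, $m\asymp q$ and
$D\asymp qn$. The design enters the normalization only through $D$ and $m$.
For paired comparisons $D=qn$ and $m=q$. For a $q_1\times q_2$ table with $n$
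observations per cell, $D=n\sqrt{q_1q_2}$ and $m=2\sqrt{q_1q_2}$.

\begin{lemma}\label{l1}
Under \textup{(A1)--(A3)}, for all large $q$ there are $A\in[0,x_F)$, $\ell>0$
and a positive continuous function $\psi$ on $[0,\ell]$ such that
\begin{equation}\label{inteq}
\psi(x)=D\int_0^\ell f(A+x-s)\psi(s)\,ds,\qquad \psi(0)=m,\quad\psi(\ell)=1 .
\end{equation}
\end{lemma}

Take any such solution and set
\[
B=\frac{\ln^2m}{m\ell^2}\int_0^\ell\psi(s)\psi(\ell-s)\,ds .
\]
Let $S$ be the totally skewed stable random variable of index one (a shifted
Landau variable) with
\[
\EE e^{-sS}=\exp\bigl(s\ln s+(2\gamma-1)s\bigr),\qquad s>0,
\]
where $\gamma$ is Euler's constant. Its d.f.\ is continuous, and
$\PP(S>x)\sim1/x$ as $x\to\infty$.

\begin{thm}\label{t1}
Under \textup{(A1)--(A3)},
\[
B(\hD-A)\toD S .
\]
\end{thm}

Only the differences of the parameters are identifiable, and even their
minimax estimators need not be unique. The following theorem covers all
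choices at once. Put
\[
\operatorname{err}(\widehat\theta)
=\max_{i,j}\bigl|(\widehat\theta_i-\widehat\theta_j)-(\theta_i-\theta_j)\bigr|.
\]

\begin{thm}\label{t2}
Under \textup{(A1)--(A3)},
\[
\sup_{\widehat\theta}\Bigl|\frac{b_{qn}}{\ln q}
\operatorname{err}(\widehat\theta)-1\Bigr|\stackrel{P}{\longrightarrow}0,
\]
where the supremum is over all MMEs. Thus
$\operatorname{err}(\widehat\theta)\to0$ in probability if and only if
$b_{qn}/\ln q\to\infty$.
\end{thm}

The law $S$ also governs the max-plus eigenvalue of a random matrix.

\begin{thm}\label{t3}
Let $\zeta$ be a $q\times q$ matrix of i.i.d.\ entries whose d.f.\ satisfies
\textup{(A1)} and \textup{(A2)}. Define $A$ and $B$ with $D=m=q$. Then
$B(\mu(\zeta)-A)\toD S$.
\end{thm}

Let $\rho=0.5826\ldots$ be the value at $1/2$ of the Riemann zeta function,
divided by $-\sqrt{2\pi}$.

\begin{cor}\label{c1}
Let the errors be standard normal, let \textup{(A3)} hold with bounded $n$,
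and put $A_0=\sqrt{2\ln D}$. Then
\[
\frac{A_0^5}{8\pi^2}\Bigl(\hD-A_0+\frac{2\pi^2}{A_0(A_0+4\rho)^2}\Bigr)
-\ln\frac mD\toD S .
\]
With $D=m=q$, the same holds for the max-plus eigenvalue of a matrix of
i.i.d.\ standard normal entries.
\end{cor}

\begin{remark}
For a $k\times k$ table with one normal observation per cell, $D=k$ and
$m=2k$. The maximal residual then fluctuates on the scale $(\ln k)^{-5/2}$,
whereas the maximal error fluctuates on the scale $(\ln k)^{-1/2}$. By
Theorem~\ref{t2}, with normal errors the MME is uniformly consistent exactly
when $\ln n/\ln^2q\to\infty$.
\end{remark}

\begin{exam}
For the Laplace density $f(x)=\frac12e^{-|x|}$ and large $q$, equation
\eqref{inteq} is solved by $\ell=\ln m$, $\psi(x)=e^{\ell-x}$ and
$A=\ln(\frac12D\ln m)$. Hence
\[
\ln m\,\bigl(\hD-\ln(\tfrac12D\ln m)\bigr)\toD S .
\]
\end{exam}

\begin{exam}\label{ex2}
Let $f(x)$ be proportional to $\exp(-|x|^\alpha)$, and consider a $k\times k$
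table with two observations per cell. Condition (A2) holds for all $\alpha>0$,
and Theorem~\ref{t1} applies if $\alpha\ge1$. If $\alpha<1$, then no linear
normalization of $\hD$ converges to $S$, as we show at the end of the paper.
So log-concavity cannot simply be omitted.
\end{exam}

\begin{remark}
The theorems do not cover errors of Fr\'echet or Weibull type, sparse designs,
or tables with $q_1/q_2\to0$. We give no rate of convergence.
\end{remark}

\section{Proofs of the main results}

Below, $c$ and $C$ are positive constants that may change from line to line,
and $E_1,\dots,E_q$ are independent standard exponential random variables.

\begin{lemma}\label{l2}
Let $\zeta_{ij}$ be independent, with $\PP(\zeta_{ij}\le t)=e^{-H_{ij}(t)}$
for continuous $H_{ij}\colon\RR\to[0,\infty]$. Then $\PP(\mu(\zeta)\le t)$
equals the probability that some $h\in\RR^q$ satisfies
\begin{equation}\label{thr}
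\sum_{j=1}^qH_{ij}(t+h_i-h_j)\le E_i,\qquad i=\overline{1,q}.
\end{equation}
\end{lemma}

\begin{proof}
Call the conditions in \eqref{pot} or \eqref{thr} with a given $i$ the $i$th
row. For fixed $h$, the two versions of this row hold with the same
probability $\exp(-\sum_jH_{ij}(t+h_i-h_j))$. Each version defines a closed
set, involves only differences of coordinates, and remains true when
coordinates other than $h_i$ decrease. Hence its solution set is closed under
coordinatewise minima.

We exchange the rows one at a time. Condition on all rows but the $i$th, each
in either version. If they have no common solution, the exchange has no
effect. Otherwise, for all large $k$ they have a least solution $h^{(k)}$
among the vectors with $h_i=0$ and $\min_jh_j\ge-k$. These vectors decrease in
$k$. The full system is solvable if and only if the $i$th row holds at some
$h^{(k)}$. This is an increasing union of events whose probabilities are the
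same for both versions. Statement~\ref{st1} completes the proof.
\end{proof}

We now study equation \eqref{inteq}. Let $\beta$ be the right derivative of
$-\ln f$, with $\beta(t)=\infty$ for $t\ge x_F$. The function $\bar F$ is
convex on $[0,\infty)$ and $\ln f$ is concave. So we may differentiate
\eqref{gned} in $x$, take logarithms, and differentiate again. This gives
$f(t)/\bar F(t)\sim\beta(t)\sim1/a(t)$ as $t\uparrow x_F$ and, locally
uniformly in $x$,
\begin{equation}\label{loc}
\frac{f(t+x/\beta(t))}{f(t)}\to e^{-x},\qquad
\frac{\beta(t+x/\beta(t))}{\beta(t)}\to1 .
\end{equation}
In particular, $f$ is continuous on $\RR$ and $b_k$ is slowly varying.

For $0\le t<x_F$, consider the operator with kernel $Df(t+x-s)$ on
$C[0,\ell]$. Some power of it has a strictly positive kernel. By Jentzsch's
theorem it has a simple dominant eigenvalue $\lambda(t,\ell)$, which is
continuous in $(t,\ell)$ and strictly increasing in $\ell$. The positive
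eigenfunction $\psi$ is the limit of the normalized iterates of the function
$1$. It is log-concave, since convolution preserves log-concavity.

Suppose that $\lambda(t,\ell)=1$ and $z=\beta(t)>0$. Extend $\psi$ to $\RR$ by
the integral equation, and put
\[
L=z\ell,\qquad p(x)=\frac Dz\,e^xf\Bigl(t+\frac xz\Bigr),\qquad \eta=p(0),
\qquad g(x)=\psi\Bigl(\frac xz\Bigr),\qquad u(x)=e^xg(x).
\]
The functions $p$ and $u$ are log-concave, $p\le\eta$, and
$u=p*(u\one_{[0,L]})$ on $\RR$.

\begin{lemma}\label{l3}
On $[0,L]$ we have $|u'|\le34\eta u$.
\end{lemma}

\begin{proof}
Integration by parts gives
\[
u'(x)=\int_0^Lp(x-s)u'(s)\,ds+p(x)u(0)-p(x-L)u(L).
\]
So the continuous function $\phi=-u'-32\eta u$ satisfies
\[
\phi(x)\le\int_0^Lp(x-s)\phi(s)\,ds+\eta u(L).
\]
Suppose that $M=\max_{[0,L]}\phi/\sqrt u$ is positive, and let it be attained
at $x$. By log-concavity, $\{\phi>0\}\cap[0,L]$ is an interval ending at $L$.
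On it $u'<-32\eta u$, and so $u(L)\le u(x)$.

Where $u(s)>16u(x)$, we have $\phi(s)\le Mu(s)/(4\sqrt{u(x)})$. This part of
the interval contributes at most $M\sqrt{u(x)}/4$ to the integral. The
integral of $\sqrt u$ over the rest of the interval is at most
$4\sqrt{u(x)}/(16\eta)$, so the rest also contributes at most
$M\sqrt{u(x)}/4$. Thus $M\sqrt{u(x)}\le2\eta u(L)$, whence
$M\le2\eta\sqrt{u(L)}$.

In all cases, then, $-u'(L)\le34\eta u(L)$. By reflection,
$u'(0)\le34\eta u(0)$. It remains to note that $u'/u$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l1}]
Consider any sequence of pairs $(t,\ell)$ with $\lambda(t,\ell)=1$.
\begin{itemize}
\item[(a)] If $t$ stays in a compact subset of $[0,x_F)$, then
$1\ge cD\min(\ell,1)$. Hence $\ell\to0$ and $\psi(0)/\psi(\ell)\to1$.
\item[(b)] If $t\to x_F$, then $p/\eta\to1$ locally uniformly, by \eqref{loc}.
If $L$ is bounded, so is $\psi(0)/\psi(\ell)$. If $L\to\infty$, then
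$\eta\to0$, since restriction to $[0,R]$ gives $1\ge(1+o(1))R\eta$ for every
$R$.
\end{itemize}
For $s\ge0$ the test function $e^{-sx}$ gives
$\lambda(t,\ell)\le D\,\EE e^{s(\epsilon-t)}$. This is less than $1$ for
suitable $s$ and $t<x_F$. So there is a least $t^*\in[0,x_F)$ with
$\sup_\ell\lambda(t^*,\ell)\le1$, and $t^*>0$ for large $q$. On $[0,t^*)$ the
equation $\lambda(t,\ell)=1$ defines a continuous function $\ell(t)$, which
tends to infinity as $t\uparrow t^*$.

The ratio $\psi(0)/\psi(\ell)$ is continuous in $t$ and equals $1$ at $t=0$,
by symmetry. For each $q$ choose $t<t^*$ with $\ell(t)\ge m$. Then (a) and (b)
give $t\to x_F$, $L\ge cm$ and $\eta\to0$. By Lemma~\ref{l3}, the ratio is at
least $e^{(1-34\eta)L}>m$ for large $q$. So it takes the value $m$.
\end{proof}

From now on $t=A$ and $\psi$ is as in \eqref{inteq}. By (a) and (b),
$A\to x_F$, $L\to\infty$ and $\eta\to0$. Since $u(0)=m$ and $u(L)=e^L$,
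Lemma~\ref{l3} gives
\begin{equation}\label{w}
L\sim\ln m,\qquad
w:=\frac{u(0)u(L)}{\int_0^Lu(s)u(L-s)\,ds}\to0,\qquad B\sim\frac zw .
\end{equation}
Put $J_R=[-R,L+R]$ and $P(x,s)=p(x-s)u(s)/u(x)$, so that
$\int_0^LP(x,s)\,ds=1$.

\begin{lemma}\label{l4}
For every fixed $R\ge0$, uniformly in $x,s\in J_R$:
\begin{itemize}
\item[\rm(i)] $u'(x)/u(x)\to0$;
\item[\rm(ii)] $P(x,s)\to0$;
\item[\rm(iii)] $D\bar F(A+(x-s)/z)=o(1)\,g(x)/g(s)$.
\end{itemize}
Moreover,
\begin{itemize}
\item[\rm(iv)] if $x_q\ge-L-R$ and $(\ln p)'(x_q)\to\vartheta\in[-\infty,1]$,
then $(\ln p)'(x_q+\sigma)\to\vartheta$ locally uniformly in $\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that (i) implies (ii) and (iii) with the same $R$. Fix $K>2R$.
If $|x-s|\le K$, then $P(x,s)\le(1+o(1))\eta$. Otherwise, since $p$ is
unimodal with mode $0$, we have $P(x,s')\ge(1-o(1))P(x,s)$ on the segment of
length $K$ that goes from $s$ towards $x$. Hence
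$P(x,s)\le(1+o(1))/(K-2R)$. Letting $K\to\infty$ proves (ii). Next,
\[
D\bar F\Bigl(A+\frac{x-s}z\Bigr)=\int_{-\infty}^sp(x-s')e^{s'-x}ds'
\le P(x,-R)\frac{g(x)}{g(-R)}+\int_{-R}^sP(x,s')\frac{g(x)}{g(s')}\,ds',
\]
and $g(s')\ge g(s)e^{(s-s')/2}$ for $-R\le s'\le s$. This proves (iii).

By Lemma~\ref{l3}, (i)--(iii) hold for $R=0$. Taking $x=0$, $s=L$ in (iii) and
using $D\ge cm$, we get $\bar F(A-\ell)\to0$. As $\beta(A-\ell)\le z$, it
follows from \eqref{gned} that $A-\ell-K/z\to x_F$ for every $K$.

Now $(\ln p)'(x)=1-\beta(A+x/z)/z$. If $\vartheta$ is finite, then
$1/z=O(1/\beta(A+x_q/z))$, and (iv) follows from \eqref{loc}. If
$\vartheta=-\infty$, then a finite limit point of $(\ln p)'(x_q+\sigma)$ would
contradict the case just proved. This gives (iv).

Finally,
\[
\frac{u'(L)}{u(L)}=\int_0^L(\ln p)'(L-s)\,P(L,s)\,ds\to0,
\]
and the integrand is nonpositive. So $(\ln p)'(L-s)\to0$ in probability when
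$s$ has density $P(L,\cdot)$. By (iv), $p(L+K-s)/p(L-s)\to1$ in probability
for every $K>0$. This ratio is at most $1$, and its mean is $u(L+K)/u(L)$.
Hence $u(L+K)/u(L)\to1$, and in the same way $u(-K)/u(0)\to1$. Concavity of
$\ln u$ now gives (i) for all $R$.
\end{proof}

Write $\nu_a=\sqrt m\,v_i$ for $i\in V_a$, so that $\nu_a\asymp1$, and put
\[
Q_{ab}=\frac{\bar n_{ab}q_b\nu_b}{D\nu_a},\qquad
\varpi_a=\frac{q_a\nu_a^2}m .
\]
The matrix $Q$ is stochastic and irreducible, its nonzero entries are bounded
away from zero, and $\varpi$ is its stationary distribution. We next allow
each class its own interval.

\begin{lemma}\label{l5}
Let $I_1,\dots,I_r$ be intervals whose left and right endpoints are within a
fixed distance $R_0$ of $0$ and $L$, respectively. For large $q$ there are
$\lambda>0$ and functions $u_a\ge0$ with
\begin{equation}\label{multi}
\lambda u_a=\sum_bQ_{ab}\,p*(u_b\one_{I_b})\quad\text{on }\RR
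\end{equation}
such that, for every fixed $R$, uniformly in $x\in J_R$ and $\sigma\in\RR$,
\begin{equation}\label{ua}
u_a(x)=(1+o(1))u(x),\qquad u_a(x+\sigma)\le u_a(x)e^{o(1)|\sigma|},
\end{equation}
and
\begin{equation}\label{lam}
\lambda=1+w\Bigl(\sum_a\varpi_a(|I_a|-L)+o(1)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The operator $\mathcal K$ on the right of \eqref{multi} is compact and
irreducible. So it has a positive eigenfunction $(u_a)$, which is the limit of
the normalized iterates of $\mathrm{Id}+\mathcal K$ applied to $(u,\dots,u)$.

Write $\phi_1\preceq\phi_2$ if $\phi_1(x')\phi_2(x)\le\phi_1(x)\phi_2(x')$ for
all $x<x'$. This likelihood ratio order is preserved by convolution with a
log-concave function \cite{Ka}. The relations
\begin{equation}\label{lr}
u(\cdot+R_0)\preceq\phi\preceq u(\cdot-R_0)
\end{equation}
hold for $\phi=u$ and are preserved by sums and limits. If they hold on
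$J_{R_0}$, then
\[
(u\one_{[0,L]})(\cdot+R_0)\preceq\phi\one_{I_b}\preceq
(u\one_{[0,L]})(\cdot-R_0),
\]
so they hold on $\RR$ for $p*(\phi\one_{I_b})$. Therefore every $u_a$
satisfies \eqref{lr}.

Together with Lemma~\ref{l4}(i) and concavity of $\ln u$, this gives the
inequality in \eqref{ua}. It also gives $u_a=(1+o(1))c_au$ on $J_R$, where
$c_a=u_a(0)/u(0)$. Normalize so that $\max_ac_a=1$. By \eqref{multi} at $x=0$
and Lemma~\ref{l4}(ii), $\lambda c_a=\sum_bQ_{ab}c_b+o(1)$. Every limit point
of $Q$ is irreducible and stochastic. Hence $\lambda\to1$ and $c_a\to1$.

The function $\tilde u(x)=u(L-x)$ satisfies
$\int_0^L\tilde u(x)p(x-s)\,dx=\tilde u(s)$ for all $s$. Multiply
\eqref{multi} by $\varpi_a\tilde u$, integrate over $[0,L]$ and sum over $a$.
We obtain
\[
(\lambda-1)\sum_a\varpi_a\int_0^L\tilde uu_a
=\sum_a\varpi_a\Bigl(\int_{I_a}\tilde uu_a-\int_0^L\tilde uu_a\Bigr).
\]
Within distance $R_0$ of $0$ and of $L$ we have
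$\tilde uu_a=(1+o(1))u(0)u(L)$. This gives \eqref{lam}.
\end{proof}

Define
\[
H_-(t)=\bar F(t),\qquad H_+(t)=-\tfrac12\ln\bigl(1-2\bar F(t)\bigr),
\]
with $H_+(t)=\infty$ for $t\le0$. Fix $y\in\RR$ and put $t_y=A+y/B$. Let
$\mathcal S_\pm$ be the event that \eqref{thr} is solvable for $t=t_y$ and
$H_{ij}=n_{ij}H_\pm$. The main step is to show that these events are
asymptotically determined by the single random variable
\[
X=\sum_{i=1}^q\frac{v_i^2}{E_i}-\ln m .
\]

\begin{lemma}\label{l6}
For every $\kappa\in(0,1)$,
\[
\PP\bigl(\{X\le y-3\kappa\}\setminus\mathcal S_+\bigr)\to0,\qquad
\PP\bigl(\{X\ge y+3\kappa\}\cap\mathcal S_-\bigr)\to0 .
\]
\end{lemma}

\begin{proof}
Upper signs refer to the first assertion and lower signs to the second.

\emph{Step 1. The thresholds.} Put $\omega_a=m/(q_a\nu_a)$, and
$\xi_i=mE_i/\nu_a$ for $i\in V_a$. System \eqref{thr} becomes
\begin{equation}\label{sys}
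\sum_bQ_{ab}\,\omega_b\sum_{j\in V_b}DH_\pm(t_y+h_i-h_j)\le\xi_i,
\qquad i\in V_a,\quad a=\overline{1,r}.
\end{equation}
Let
\[
\Pi_a(s)=\omega_a\card\{i\in V_a:\xi_i<s\},\qquad
d_a(x)=e^{-x}\Pi_a(e^x)-\one_{[0,\ln m]}(x).
\]
We have $\Pi_a\le m/\nu_a$ and $\EE\Pi_a(s)=s(1+O(s/m))$. The maximal
inequality for the empirical d.f., applied on dyadic blocks, shows that
$\sup_{1\le s\le m}s^{-3/5}|\Pi_a(s)-\EE\Pi_a(s)|$ is bounded in probability.
So is $1/\min_i\xi_i$. Hence, if the constant $M$ is large, the event
\begin{equation}\label{good}
\min_i\xi_i\ge\frac1M,\qquad
|d_a(x)|\le M\exp\bigl(-\tfrac25\min(|x|,|x-\ln m|)\bigr)
\quad\text{for all }a,x
\end{equation}
has probability arbitrarily close to $1$ for all large $q$.

It thus suffices to fix $M$ and an arbitrary sequence of realizations that
satisfy \eqref{good} and $\pm(y-X)\ge3\kappa$. We must show that, for large
$q$, system \eqref{sys} is solvable in the upper case and unsolvable in the
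lower case.

Let $\alpha_a$ and $\alpha_a'$ be the integrals of $d_a$ over
$x<\frac12\ln m$ and over $x>\frac12\ln m$. Both are at most $5M$ in absolute
value. Since $\int e^{-x}\Pi_a(e^x)\,dx=q_a^{-1}\sum_{i\in V_a}1/E_i$, we have
$\sum_a\varpi_a(\alpha_a+\alpha_a')=X$.

\emph{Step 2. A trial vector.} Apply Lemma~\ref{l5} to
\[
I_a=\bigl[-(\alpha_a'\pm\kappa),\ L+(\alpha_a\pm\kappa)\bigr].
\]
Then $\lambda=1+w(X\pm2\kappa+o(1))$. A large $R>5M+2$ and a small
$\delta\in(0,1/6)$, depending only on $M$ and $\kappa$, will be chosen in
Step~3. Put
\[
T\phi(x)=\phi(x)\pm\Bigl(2\phi(x)
-\delta\int e^{-\delta|\sigma|}\phi(x+\sigma)\,d\sigma\Bigr),\qquad
U_a=Tu_a,\qquad g_a(x)=e^{-x}U_a(x).
\]
By \eqref{ua} and dominated convergence, on $J_{R+1}$ we have
$U_a=(1+o(1))u$, and $\ln U_a$ has Lipschitz constant $o(1)$. For the last
claim, differentiate the kernel $e^{-\delta|\sigma|}$, whose derivative has
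integral zero. In particular, $g_a$ is strictly decreasing on $J_{R+1}$, and
there
\begin{equation}\label{ga}
\ln g_a(L-\sigma)=\sigma+o(1+|\sigma|),\qquad
\ln g_a(\sigma)=\ln m-\sigma+o(1+|\sigma|).
\end{equation}
Since $T$ commutes with convolution, \eqref{multi} gives
\begin{equation}\label{Ueq}
\lambda U_a=\sum_bQ_{ab}\,p*(U_b\one_{I_b}\pm k_b),
\end{equation}
where
\[
k_b(s)=\begin{cases}
\phantom{-}\delta\int_{\RR\setminus I_b}e^{-\delta|s-s'|}u_b(s')\,ds',
& s\in I_b,\\[2pt]
-\delta\int_{I_b}e^{-\delta|s-s'|}u_b(s')\,ds', & s\notin I_b .
\end{cases}
\]
The purpose of $T$ is to create the term $k_b$, which will absorb the
irregularity of $\Pi_b$.

If $i\in V_a$ and $\xi_i\le g_a(-R)$, define $x_i\in J_R$ by $g_a(x_i)=\xi_i$.
This is possible because $g_a(L+R)<1/M$. For the other indices, put $x_i=-R$
in the upper case, and delete them from the system in the lower case. Put
$h_i=x_i/z$ and
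\[
N_b(s)=e^s\omega_b\card\{j\in V_b:x_j>s\}.
\]
Then $N_b(s)=0$ for $s>L+R$, $N_b(s)\le Cme^s$ for $s<-R$, and
\begin{equation}\label{Nb}
N_b(s)=U_b(s)\,(\one_{[0,\ln m]}+d_b)(\ln g_b(s)),\qquad s\in J_R .
\end{equation}

Write $t_y=A+\tau/z$, so that $\tau=w(y+o(1))$ by \eqref{w}. With
$x=x_i+\tau\in J_{R+1}$, the left side of \eqref{sys} equals
\begin{equation}\label{lhs}
e^{-x}\sum_bQ_{ab}\int p(x-s)\chi(s)N_b(s)\,ds .
\end{equation}
Here $\chi=1$ in the lower case, and
$\chi(s)=\bigl(1-2\bar F(A+(x-s)/z)\bigr)^{-1}$ in the upper case. Since
$g(x)=O(m)=O(D)$, Lemma~\ref{l4}(iii) and monotonicity give
\begin{equation}\label{chi}
\chi(s)=1+o(1)e^{-(L-s)/2}\ \text{ for } s\in J_R,\qquad
\chi(s)=1+o(1)\ \text{ for } s<-R .
\end{equation}

In Step~3 we prove that, for large $q$, all $b$ and all $x\in J_{R+1}$,
\begin{equation}\label{key}
\int p(x-s)\bigl[k_b\pm(U_b\one_{I_b}-\chi N_b)\bigr](s)\,ds\ge0 .
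\end{equation}
Assume this for now. By \eqref{Ueq}, expression \eqref{lhs} is then at most
(upper case) or at least (lower case)
\[
\lambda g_a(x_i+\tau)=g_a(x_i)\exp\bigl(w(X\pm2\kappa-y+o(1))\bigr).
\]
In the upper case this is less than $g_a(x_i)\le\xi_i$, so $h$ solves
\eqref{sys}.

In the lower case it is greater than $g_a(x_i)=\xi_i$, so $h$ violates every
retained row. Suppose that $h'$ solves the full system, and take a retained
$i$ that maximizes $h_i-h_i'$. Then $h_i'-h_j'\le h_i-h_j$ for all retained
$j$. Since $H_-$ is nonnegative and nonincreasing, $h'$ also violates the
$i$th row. This is a contradiction.

\emph{Step 3. Proof of \eqref{key}.} We show that the integrals over $s>L/2$
and over $s<L/2$ are both nonnegative. For the first, substitute $s=L-\sigma$
and put
\[
\phi(\sigma)=p(x-L+\sigma),\qquad u_*=u(L),\qquad
\sigma_0=-(\alpha_b\pm\kappa).
\]
For the second, substitute $s=\sigma$ and put
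\[
\phi(\sigma)=p(x-\sigma),\qquad u_*=u(0),\qquad
\sigma_0=-(\alpha_b'\pm\kappa).
\]
In both cases $\sigma<L/2$, and $s\in I_b$ means $\sigma\ge\sigma_0$. By
\eqref{ua}, uniformly in $\sigma$,
\[
k_b(s)/u_*\ge\bigl(\sgn(\sigma-\sigma_0)-o(1)\bigr)
e^{-\delta|\sigma-\sigma_0|}.
\]
For $s\in I_b$ we have here dropped the nonnegative contribution from beyond
the other end of $I_b$.

Let $W(\sigma)=\pm(U_b\one_{I_b}-\chi N_b)(s)/u_*$. From \eqref{good},
\eqref{ga}, \eqref{Nb} and \eqref{chi} we obtain, for large $q$,
\[
|W(\sigma)|\le Ce^{-|\sigma|/3},\qquad
\Bigl|\int_{-\infty}^{L/2}W(\sigma)\,d\sigma-\kappa\Bigr|\le Ce^{-R/3}+o(1),
\]
where $C$ depends on $M$ but not on $R$ or $\delta$. For the second bound, use
$\ln g_b(s)$ as the variable of integration; its derivative is $-1+o(1)$. The
integral of $d_b$ then cancels $\alpha_b$, or $\alpha_b'$, in the endpoint of
$I_b$. Now choose $R$ and $\delta$ so that, for large $q$,
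\begin{equation}\label{tilt}
\int_{-\infty}^{L/2}e^{\vartheta\sigma}W(\sigma)\,d\sigma\ge\frac\kappa2
\qquad\text{for all }0\le\vartheta\le\delta .
\end{equation}

It remains to prove that $\int_{-\infty}^{L/2}\phi\,\widetilde W\ge0$, where
\[
\widetilde W(\sigma)=W(\sigma)
+\bigl(\sgn(\sigma-\sigma_0)-o(1)\bigr)e^{-\delta|\sigma-\sigma_0|}.
\]
We have $|\widetilde W(\sigma)|\le Ce^{-\delta|\sigma|}$. Also, there is a
constant $K_0$ such that $\widetilde W(\sigma)\ge ce^{-\delta\sigma}$ for
$K_0\le\sigma<L/2$. So we may cut the integral off at any fixed $K\ge K_0$.

Suppose that the integral is negative along a sequence of values of $q$ and
$x$. By Lemma~\ref{l4}(iv), along a subsequence $(\ln\phi)'$ converges locally
uniformly to a constant $\vartheta$. Moreover, $\vartheta\in[0,\infty]$,
because $x\in J_{R+1}$, while $(\ln p)'$ is nonincreasing and tends to zero on
bounded sets. If $\vartheta<\infty$, then
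$\phi(\sigma)/\phi(0)\to e^{\vartheta\sigma}$ locally uniformly. By
log-concavity, also $\phi(\sigma)/\phi(0)\le e^{o(1)|\sigma|}$ for $\sigma<0$.
Therefore
\[
\frac1{\phi(0)}\int_{-\infty}^K\phi\,\widetilde W
=\int_{-\infty}^Ke^{\vartheta\sigma}\widetilde W(\sigma)\,d\sigma+o(1).
\]
There are three cases.
\begin{itemize}
\item If $\vartheta<\delta$, the right side is positive for large $K$, by
\eqref{tilt} and the inequality
\[
\int_\RR e^{\vartheta\sigma}\sgn(\sigma-\sigma_0)
e^{-\delta|\sigma-\sigma_0|}\,d\sigma
=e^{\vartheta\sigma_0}\Bigl(\frac1{\delta-\vartheta}
-\frac1{\delta+\vartheta}\Bigr)\ge0 .
\]
\item If $\delta\le\vartheta<\infty$, the part $\sigma\le K_0$ of the right
side is bounded, and the rest is at least $c(K-K_0)$. Again the total is
positive for large $K$.
\item If $\vartheta=\infty$, then $\phi$ is nondecreasing on
$(-\infty,K_0+2]$ for large $q$, and $\phi(K_0)\le o(1)\phi(K_0+1)$. The
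integral is then at least $c\phi(K_0+1)-C\phi(K_0)\ge0$.
\end{itemize}
Each case gives a contradiction, and \eqref{key} follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t1} and~\ref{t3}]
As $s\to0$ with $\operatorname{Re}s\ge0$,
\[
\EE e^{-s/E_1}=2\sqrt s\,K_1(2\sqrt s)
=1+s(\ln s+2\gamma-1)+O(|s^2\ln s|),
\]
where $K_1$ is the modified Bessel function. Since $v_i^2\asymp1/q$, the
definition of $m$ shows that the characteristic function of $X$ converges to
that of $S$. As $\mathcal S_+\subset\mathcal S_-$, Lemma~\ref{l6} gives
\begin{equation}\label{Spm}
\PP(\mathcal S_\pm)\to\PP(S\le y).
\end{equation}
Take $r=n=1$ and note that $H_-\le-\ln F\le H_+$. Theorem~\ref{t3} now follows
from Lemma~\ref{l2}.

For Theorem~\ref{t1} we have to deal with the dependence between $Z_{ij}$ and
$Z_{ji}$. We use a replacement argument of the kind introduced by McDiarmid
\cite{McD}. Let $\zeta^\pm$ have independent entries with d.f.\
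$\exp(-n_{ij}H_\pm)$. If $n_{ij}>0$ and $i\ne j$, then by symmetry of the
errors
\[
\PP(Z_{ij}\le s,\ Z_{ji}\le s')=\bigl(1-\bar F(s)-\bar F(s')\bigr)_+^{n_{ij}}.
\]
Moreover,
\[
e^{-H_+(s)-H_+(s')}\le\bigl(1-\bar F(s)-\bar F(s')\bigr)_+
\le e^{-H_-(s)-H_-(s')},
\]
the left inequality being that between the geometric and arithmetic means.

Let $\mu_3$ denote the maximal mean of the cycles with at least three arcs.
Such a cycle uses at most one of the arcs $(i,j)$, $(j,i)$. So, given all
other entries, the event $\{\mu_3\le t_y\}$ is either empty or of the form
$\{Z_{ij}\le s,\ Z_{ji}\le s'\}$. Replacing the pairs one at a time, we get
\begin{equation}\label{sand}
\PP(\mu_3(\zeta^+)\le t_y)\le\PP(\mu_3(Z)\le t_y)
\le\PP(\mu_3(\zeta^-)\le t_y).
\end{equation}

We show that shorter cycles are negligible for $Z$ and for $\zeta^-$. The
entry $\zeta^-_{ij}$ is the maximum of a Poisson number of errors, with mean
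number $n_{ij}$, so the same first moment bounds apply to both matrices. For
large $q$ we have $t_y\ge A-1/z>0$. By Lemma~\ref{l4}(iii), a diagonal entry
exceeds $t_y$ with probability at most $CD\bar F(A-1/z)=o(1)$. Likewise, some
entry exceeds $A+\ell$ with probability at most $CmD\bar F(A+\ell)=o(1)$.

Outside the last event, a cycle with two arcs and mean above $t_y$ uses two
different errors. The larger of its weights is $A+x/z$ with $-1\le x\le L$,
and the smaller exceeds $A-(x+2)/z$. Apply Lemma~\ref{l4}(iii) at the point
$(L-x,L+2)$. The expected number of such pairs is at most
\[
C\int_{-1}^Lp(x)e^{-x}\,D\bar F\Bigl(A-\frac{x+2}z\Bigr)dx
=o(1)\int_{-1}^LP(L,L-x)\,dx=o(1).
\]
Thus \eqref{sand}, Statement~\ref{st1} and Lemma~\ref{l2} give
\[
\PP(\mathcal S_+)-o(1)\le\PP(\hD\le t_y)\le\PP(\mathcal S_-)+o(1).
\]
Theorem~\ref{t1} follows from \eqref{Spm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
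Put $x_0=1/(100\eta)$. If $p(x_0)<\eta/e$, then $p(x)\le\eta e^{-100\eta x}$
for $x\ge x_0$, by log-concavity. Lemma~\ref{l3} would then give
\[
1=\int_0^LP(L,L-x)\,dx\le\int_0^\infty p(x)e^{34\eta x}dx
\le\frac{e^{0.34}}{100}+\frac1{66},
\]
which is false. The same argument applies to $-x_0$. Hence
$p(x)\ge\eta e^{-100\eta|x|}$ for $|x|\le x_0$.

Let $K=\eta^{-1/2}$. Then $K\to\infty$, and $K\le\sqrt L$ because
$\eta L\ge1$. Uniformly in $|x|\le K$,
\[
p(x)\sim\eta,\qquad D\bar F(A+x/z)\sim\eta e^{-x}.
\]
It follows that $A-K/z\le a_{qn}\le A$ and $b_{qn}\sim z$. By Theorem~\ref{t1}
and \eqref{w}, $\hD\le A+1/z$ with probability tending to one. On this event,
for every MME, the vector $h=\widehat\theta-\theta$ satisfies
\begin{equation}\label{arc}
h_i-h_j\ge Z_{ij}-A-1/z,\qquad i,j=\overline{1,q}.
\end{equation}

\emph{Lower bound.} Fix $\delta\in(0,1)$ and let
$k=\lfloor(1-\delta)K^{-1}\ln q\rfloor$. Start at an unused index and try to
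make $k$ successive steps to unused indices, along arcs with
$Z_{ij}\ge A+K/z$. Each step examines only new pairs and succeeds with
conditional probability at least $c\eta e^{-K}$. So the attempt succeeds with
probability at least $q^{-1+\delta-o(1)}$. We can make
$\lfloor q^{1-\delta/2}\rfloor$ attempts while using only $o(q)$ indices, and
one of them succeeds with probability tending to one. Summing \eqref{arc}
along the path gives
\[
\operatorname{err}(\widehat\theta)\ge k(K-1)/z=(1-\delta-o(1))z^{-1}\ln q .
\]

\emph{Upper bound.} Give the arc $(i,j)$ the cost $A+1/z-Z_{ij}$. By
\eqref{arc}, it suffices to join any $i$ to any $j\neq i$, with probability
$1-o(q^{-2})$, by a path of cost at most $(1+o(1))z^{-1}\ln q$. Divide every
class into two halves. We use one for a forward search from $i$ and the other
for a backward search from $j$.

In the first step of each search, use the arcs of weight at least
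$a_{qn/\ln^3q}$. They reach at least $\ln^2q$ indices. Their cost is
$o(z^{-1}\ln q)$, since $da_k/dk=1/(kb_k)$ and $b_k$ is slowly varying.

In the later steps, use the arcs of weight at least $A-K/z$. Each costs at
most $(K+1)/z$. If $n_{i'j'}>0$, then $(i',j')$ is such an arc with
probability of order $\eta e^K/q$. So each step multiplies the size of the
current set by at least $c\eta e^K=e^{(1-o(1))K}$, and we stop the growth at
size $\sqrt q\ln q$. This takes at most $(\frac12+o(1))K^{-1}\ln q$ steps on
each side. After at most $r$ further steps, the two sets lie in classes with
$\bar n_{ab}>0$, and one more arc joins them.

By Chernoff's bound, each of the $O(\ln q)$ steps fails with probability at
most $\exp(-c\ln^2q)$. The total cost is as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Let $\varphi$ be the standard normal density. Let $\mathcal N$ be the operator
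with kernel $\varphi(x-s)$ on $[0,\ell]$, and $\lambda_0(\ell)$ its largest
eigenvalue. Since $\varphi(A+x)=e^{-A^2/2-Ax}\varphi(x)$, the function
$e^{Ax}\psi(x)$ is the positive eigenfunction of $\mathcal N$, which is
symmetric about $\ell/2$. So \eqref{inteq} means that
\begin{equation}\label{gauss}
A\ell=\ln m,\qquad A^2=2\ln D+2\ln\lambda_0(\ell).
\end{equation}
In particular, $A\le A_0$ and $\ell\to\infty$. We claim that
\begin{equation}\label{l0}
\lambda_0(\ell)=e^{-\omega^2/2}+o(\omega^4),\qquad
\omega=\frac\pi{\ell+2\rho}.
\end{equation}

Start a standard normal random walk at $x\ge0$, and let $\rho+\varrho(x)>0$ be
its expected distance from $0$ when it first becomes negative. It is known
that $\varrho(x)=O(e^{-c_0x})$ for some $c_0>0$; see \cite[Chapter~X]{Si} for
the value of the limit $\rho$, and \cite{St} for the exponential rate in the
renewal theorem. Conditioning on the first step gives
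\[
\varrho(x)=\int_0^\infty\varphi(x-s)\varrho(s)\,ds
-\int_{-\infty}^0\varphi(x-s)(s+\rho)\,ds .
\]
Put
\[
\phi(x)=\sin\omega(x+\rho)+\omega\varrho(x)+\omega\varrho(\ell-x),\qquad
e_0(x)=e^{-c_0x}+e^{-c_0(\ell-x)} .
\]
Convolution with $\varphi$ on $\RR$ multiplies the sine by $e^{-\omega^2/2}$,
and the sine is symmetric about $\ell/2$. Using the identity for $\varrho$ and
the bound $|\sin s-s|\le|s|^3$, we get, on $[0,\ell]$,
\[
\mathcal N\phi-e^{-\omega^2/2}\phi=O(\omega^3e_0),\qquad
\phi(x)\ge c\omega\bigl(1+\min(x,\ell-x)\bigr).
\]
If $C_1$ is large, then $e_1=C_1-e_0$ satisfies
\[
e_1-\mathcal Ne_1=(e^{c_0^2/2}-1)e_0
+\int_{\RR\setminus[0,\ell]}\varphi(\cdot-s)e_1(s)\,ds\ge ce_0 .
\]
Hence, for large $C_2$, the positive functions
$\phi_\pm=\phi\pm C_2\omega^3e_1$ satisfy
\[
\pm\bigl(\mathcal N\phi_\pm-e^{-\omega^2/2}\phi_\pm\bigr)
\le-\omega^3e_0+C\omega^5\le o(\omega^4)\phi_\pm .
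\]
The last inequality holds because the middle expression is positive only where
$\min(x,\ell-x)\ge c\ln\ell$. Pairing with the positive eigenfunction of
$\mathcal N$ proves \eqref{l0}.

Since $m\asymp D$, relations \eqref{gauss} and \eqref{l0} give
\[
\ell=\frac{A_0}2+\frac{\ln(m/D)}{A_0}+O(A_0^{-3}),\qquad
A=A_0-\frac{2\pi^2}{A_0(A_0+4\rho)^2}
+\frac{8\pi^2}{A_0^5}\Bigl(\ln\frac mD+o(1)\Bigr).
\]
Here $z=A$. Applying \eqref{lam} with all $I_a=[0,L+1]$, and then \eqref{l0},
we obtain
\[
w\sim\ln\frac{\lambda_0(\ell+1/A)}{\lambda_0(\ell)}\sim\frac{\pi^2}{A\ell^3}.
\]
So $B\sim A_0^5/(8\pi^2)$, and the corollary follows from Theorems~\ref{t1}
and~\ref{t3}.
\end{proof}

\begin{proof}[Proof of the assertion in Example~\ref{ex2}]
Let $\alpha<1$, $a=a_{k^2}$ and $b=b_{k^2}$. Then $a^\alpha\sim2\ln k$ and
$b\sim\alpha a^{\alpha-1}\to0$. The cell that contains the largest absolute
error shows that $2\hD\ge\max|\epsilon|-O_P(1)$. The variable
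$b(\max|\epsilon|-a)$ has a Gumbel limit.

For fixed $x>0$, put $t=a+x/b$ and $s=2t^{-1}\ln k\sim b/\alpha$. We claim
that $\int_{-\infty}^te^{s\sigma}f(\sigma)\,d\sigma\le C$ for large $k$, with
$C$ independent of $x$. On $[0,t/2]$ we have
$s\sigma\le(2^{\alpha-1}+o(1))\sigma^\alpha$. On $[t/2,t]$ the logarithm of
the integrand is convex and so lies below its chord. The chord has slope at
least $cb$, and the integrand at $t$ is $k^2f(t)\sim be^{-x}$. This proves the
claim.

By Markov's inequality, the expected number of cycles with $j$ arcs, all of
weight at most $t$, and with mean above $t/2+x/b$, is at most
\[
\bigl(Ck\,e^{-s(t/2+x/b)}\bigr)^j\le(Ce^{-x})^j .
\]
Also $\PP(\max|\epsilon|>t)\le Ce^{-x}$. Summing over $j$ gives, for large $x$,
\[
\limsup_{k\to\infty}\PP\bigl(b(\hD-a/2)>3x/2\bigr)\le Ce^{-x}.
\]
Thus $b(\hD-a/2)$ is tight. Its limit points are unbounded above, hence
nondegenerate, and have exponentially decreasing right tails. By the
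convergence of types theorem, no linear normalization of $\hD$ can converge
to $S$.
\end{proof}

\end{document}
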